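# THE COST OF DETECTING CONVEX-SHAPED OBJECTS IN DIGITAL IMAGES AT THE FUNDAMENTAL LIMIT

Claude

*Autonomous unpublished manuscript*

*Abstract:* An $n\times n$ image of Gaussian white noise may contain a convex set of pixels with a raised mean. Huo and Ni (2009) gave a detector that uses $O(n^2\log^2 n)$ operations, with a guarantee that exceeds the threshold $2\sqrt{\log n}$ by the factor $3/\sqrt2$. We remove this factor and lower the cost. For a set of thickness $w$ (area divided by length), with $1\le w=o(n)$, the minimax threshold is $\tau=2\sqrt{\log(n/w)}$. The main results are (1) a test that attains the asymptotic minimax risk for all these thicknesses at once in $O(n^2\log n)$ operations, and in $O(n^2)$ operations if the thickness is known to be at least $\sqrt{\log n}$, and (2) the exact number of pixels that detection requires when $\sqrt{\log n}\ll w\ll n$.

In that range, reliable detection just above the threshold is possible with $(1/2+o(1))n^2$ pixel readings and as many arithmetic operations. No adaptive or randomized procedure can read a smaller fraction of the image. At $\sqrt r$ times the threshold, for fixed $r>1$, the optimal fraction is $1/(2r)$.

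*Key words and phrases:* Adaptive sampling, convex sets, detectability, multiscale scan, order of complexity.

## 1. Introduction

A detection problem in image processing raises two questions. How faint may the object be? How much work does it take to detect an object that faint? For geometric objects in Gaussian noise, Arias-Castro, Donoho and Huo (2005) obtained thresholds of order $\sqrt{\log n}$ and fast multiscale detectors that come near them. Huo and Ni (2009) studied convex sets. They showed that a convex region contains an hv-parallelogram with at least $2/9$ of its area. Scanning these parallelograms takes $O(n^2\log^2 n)$ operations, and their argument guarantees detection once the standardized signal exceeds $(3/\sqrt2)\cdot2\sqrt{\log n}$. Since $2/9$ cannot be increased, a better guarantee needs a different method.

As an illustration, take a stripe of length $n$ and thickness $\sqrt n$, with unknown position and slope. The guarantee above asks for a standardized signal of $\sqrt{18\log n}$. Our test needs one third of that. It reads about half of the pixels, adds each to a block sum, and then performs $o(n^2)$ further operations.

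The following heuristic explains the fraction one half. Put $\nu=n/w$. There are about $\nu^2$ essentially different stripes of thickness $w$, and each occupies a fraction $1/\nu$ of the image. At the threshold, about $\nu^{2-2f}$ stripes remain plausible after a fraction $f$ of the pixels has been seen. If $f<1/2$, they still cover the image evenly, so the data do not tell us where to look next. If $f>1/2$, they cover a vanishing part of it, which we can afford to inspect in full.

We prove the following, for convex sets of thickness at least 1. This class includes all connected convex sets.

- For thickness $o(n)$, the asymptotic minimax risk is attained in $O(n^2\log n)$ operations. If the thickness is at least $\sqrt{\log n}$, then $O(n^2)$ operations suffice (Theorem 9).
- For thickness $o(n)$, every reliable test at $\sqrt r$ times the threshold reads at least $(1/(2r)-o(1))n^2$ pixels, however it chooses them (Theorem 2).
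- If the thickness is also of larger order than $\sqrt{\log n}$, this bound is attained, in readings and in operations (Corollary 10).

Section 2 gives the formulation and the lower bounds. Section 3 describes the detector and states the main theorem. Section 4 discusses related works, and Section 5 concludes. The proofs are in the appendices.

## 2. Formulation and the Fundamental Limits

Section 2.1 sets up the model. Section 2.2 states the lower bounds, and Section 2.3 explains why the thickness is restricted.

### 2.1. Statistical model

Let $n$ be a power of 2 and $G=\{0,\dots,n-1\}^2$. A *dyadic number* is an integer power of 2, possibly less than 1. A *dyadic interval* of dyadic length $l\ge1$ is a set $\{il,\dots,(i+1)l-1\}$.

**Definition 1.** (convex set) A nonempty set $\Omega\subset G$ is *convex* if it contains every lattice point of its convex hull. Its *length* $l(\Omega)$ is the larger of the number of columns and the number of rows that it spans. Its *thickness* is $w(\Omega)=|\Omega|/l(\Omega)$.

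This is the definition of Huo and Ni (2009), except that we allow collinear sets. We always have $w(\Omega)\le l(\Omega)$. An 8-connected set has thickness at least 1, and a set of at least $an$ pixels has thickness at least $a$.

The pixels $X(p)$, $p\in G$, are independent. Under $H_0$ they are $N(0,1)$. Under the alternative they are $N(\mu,1)$ on a convex set $\Omega$, with $\mu>0$, and $N(0,1)$ elsewhere. The two laws are denoted by $P_0$ and $P_\Omega$. Put
$$A=\mu\sqrt{|\Omega|},\qquad \tau(\Omega)=2\sqrt{\log(n/w(\Omega))},\qquad X(K)=|K|^{-1/2}\sum_{p\in K}X(p).$$
We call $A$ the *strength*. The *risk* of a test is its type-I error probability plus its largest type-II error probability. We write $\Phi$ for the standard normal distribution function.

A test reads pixels one at a time. It may choose each pixel, and decide when to stop, using the values already seen and its own randomness. Reading a pixel again gives the same value. As usual in flop counts, real arithmetic, comparisons and elementary functions have unit cost, and loop control is not counted.

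### 2.2. Limits on accuracy and on reading

**Theorem 2.** *Let $w=w_n$ be positive integers with $w/n\to0$, and put $\tau=2\sqrt{\log(n/w)}$. Let the alternatives be the convex sets of thickness $w$, all with strength $A=A_n$.*

*(a) If $A=\tau+c$ for a constant $c$, every test has risk at least $1-\Phi(c)-o(1)$.*

*(b) Suppose that $A^2/\tau^2\to r\in[1,\infty)$, and fix $f\ge0$. Every test that reads at most $fn^2$ pixels on average under $H_0$ has risk at least $1-2rf-o(1)$.*

Part (a) is a standard second moment bound, and serves as our benchmark. Part (b) is the new lower bound. The proof is in Appendix A.

### 2.3. Sets of thickness below one

Definition 1 admits sets whose pixels lie far apart. For these, the threshold $2\sqrt{\log n}$ asserted by Huo and Ni (2009) does not hold, so some restriction is needed.

**Proposition 3.** *Let the alternatives be the non-collinear convex sets of three pixels, with $A^2=c\log n$ for a constant $0<c<8$. Then every test has risk at least $1-o(1)$.*

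## 3. A Multiscale Approach via Successive Screening

We first locate the object in a sheared window, using only a sample of the pixels. We then examine the few surviving windows in full. Sections 3.1 and 3.2 give the tools, which are proved in Appendix B. Section 3.3 describes the detector, and Section 3.4 states the main result.

### 3.1. Windows and slabs

The detector is applied to the image and to its transpose. We may therefore assume that $\Omega$ spans $l(\Omega)$ columns.

**Definition 4.** (window) Let $1\le v\le l\le n$ be dyadic. A *window of type $(l,v)$* is a pair $(I,L)$, where $I=\{x_I,\dots,x_I+2l-1\}$ and $L(x)=y_0+s(x-x_I)$, with
$$x_I\in l\mathbb Z\cap[0,n),\qquad y_0\in v\mathbb Z\cap[-2n,2n],\qquad s\in(v/l)\mathbb Z\cap[-1,1].$$
If $2v\le l$, its *parent* is the window of type $(l,2v)$ obtained by rounding $y_0$ and $s$ toward zero.

There are at most $15(n/v)^2$ windows of type $(l,v)$, and each has at most nine children. Also $|L|\le4n$ on $I$.

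**Lemma 5.** *Let $\Omega$ be convex with $w(\Omega)\ge1$. Let $w,l$ be dyadic, with $w\le w(\Omega)<2w$ and $l/2<l(\Omega)\le l$. Then $|\Omega|>lw/2$. Moreover, there is a window $(I,L)$ of type $(l,w)$ such that $I$ contains the columns of $\Omega$, and $|y-L(x)|\le10w$ on the convex hull of $\Omega$.*

We fix one such window and call it *the window of $\Omega$*.

A *slab* $(J,L,y_1,y_2)$ consists of an interval $J$ of columns, a line $L$ with slope in $[-1,1]$, and numbers $y_1\le y_2$ with $|L+y_1|\le6n$ and $|L+y_2|\le6n$ on $J$. It represents the region $y_1\le y-L(x)\le y_2$ over $J$. The next lemma computes smoothed sums over slabs. We write $\langle g,Y\rangle=\sum_{p\in G}g(p)Y(p)$.

**Lemma 6.** *Let the resolution $h\le n/4$ be dyadic, let $\beta=\max(1,h)$, and let $l'\in[\beta,n]$ be dyadic. From the sums of an array $Y$ over the dyadic $\beta\times\beta$ blocks, one can build a table in $O((n/h)^2\log(n/h))$ operations with the following property.*

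*For any slab in which $J$ is a union of $k$ dyadic intervals of length $l'$, the table gives $\langle g,Y\rangle$ in $O(k+k(y_2-y_1)/h)$ operations. The weight $g:G\to[0,1]$ does not depend on $Y$ and vanishes outside the columns $J$. For $x\in J$ and $D\ge6h$, writing $t=y-L(x)$, we have*
$$g(x,y)\ge1-2h/D\quad\text{if }y_1+D\le t\le y_2-D,\tag{3.1}$$
$$\sum_{y:\ t\notin[y_1-D,\,y_2+D]}g(x,y)\le2(y_2-y_1+h)\,h\,(D^{-1}+D^{-2}).\tag{3.2}$$

We call $l'$ the *length* of the table.

### 3.2. Templates

**Definition 7.** (templates) Let $(I,L)$ be a window of type $(l,w)$ with $w\le n/8$, and let $m,M\ge4$ be dyadic.

1. Cut $I$ into dyadic intervals of length $\max(1,l/m^2)$, called *groups*. On each group $J$, choose either nothing or a slab $(J,L,y_1,y_2)$, where $y_1,y_2$ are multiples of $w/m$ in $[-12w,12w]$. The sum of the weights of the chosen slabs, at resolution $w/m^3$, is a *staircase of order $m$*.

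2. Choose at most $C_0\sqrt M\log M$ disjoint dyadic intervals $J\subset I$ of length at least $\max(1,l/M^2)$. On each, take the pixels with $\psi_1(x)\le y-L(x)\le\psi_2(x)$. Here $\psi_1,\psi_2$ are affine, and their values at the two end columns of $J$ are multiples of $w/M$ in $[-12w,12w]$. The union, if nonempty, is a *trapezoid template of order $M$*.

The number of staircases in a window is bounded in terms of $m$ alone. The number of trapezoid templates is $\exp\{O(\sqrt M\log^2M)\}$.

**Lemma 8.** *There are absolute constants $C_0,C_1$ with the following property. In the setting of Lemma 5, with $w\le n/8$, the window of $\Omega$ carries a staircase $g$ such that*
$$\|g-1_\Omega\|_1\le C_1|\Omega|/m,$$
*whichever table lengths are used. If $M>C_1$, it also carries a trapezoid template $K$ such that $|K\triangle\Omega|\le C_1|\Omega|/M$.*

The lemma holds down to thickness 1, where a boundary error of one pixel per column is comparable to the whole object.

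### 3.3. The detector

The inputs are a thickness range $[a,b]$, a sampling fraction $f\in(0,1]$, and a number $\kappa>(2f)^{-1/2}$. Fix $\theta$ with $2^{-1/2}<\theta<\kappa\sqrt f$, and put $\gamma=\theta^2-1/2$ and $c=f/200$. Fix a dyadic $m\ge4/f$ so large that
$$\kappa\,\frac{f-\delta}{\sqrt{f+\delta}}>\theta,\qquad\text{where }\delta=\frac{C_1+2}m.\tag{3.3}$$

**Step 0 (sampling).** Read the pixels of
$$S=\{(x,y)\in G:\ (x+y)\bmod m<\lfloor fm\rfloor\},$$
and put $Y=X1_S$. Form the sums of $Y$ over dyadic blocks of every side exceeding $a/(2m^3)$, working from the smallest blocks upward.

The remaining steps are run for each dyadic $w$ with $a/2<w\le b$. Put
$$\nu=n/w,\qquad\lambda=\log\nu,\qquad\tau=2\sqrt\lambda,\qquad R_j=\exp(c^2\lambda2^{-j}),$$
and let $j^*$ be the integer with $2^{j^*}\le\sqrt\lambda<2^{j^*+1}$.

**Step 1 (coarse screening).** For the levels $j=j^*,\dots,1$, put $v=2^jw$ and consider the windows of types $(l,v)$ with $l\ge2^{j^*}w$. At level $j^*$, examine all of them. At each later level, examine the children of those that passed. A window passes if
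$$V=\frac{\langle g,Y\rangle}{\sqrt{134\,lv}}\ge c\,2^{-j/2}\tau,$$
where $g$ is the weight of the slab $(I,L,-19v,19v)$ at resolution $v$. As soon as more than $B_j=\lambda\nu^24^{-j}/R_j$ windows pass at level $j$, stop and reject $H_0$.

**Step 2 (fine screening, or level 0).** Examine the children of the windows that passed level 1. Also examine all windows of types $(l,w)$ with $l<2^{j^*}w$. A window passes if one of its staircases $g$ of order $m$ has
$$U=\frac{\langle g,Y\rangle}{\sqrt{\langle g,1_S\rangle}}\ge\theta\tau,$$
where $0/0=0$. As soon as more than $\nu^{1-\gamma}$ windows pass, stop and reject $H_0$.

**Step 3 (confirmation).** Let $M$ be dyadic with $\tau^{4/3}\le M<2\tau^{4/3}$. For each window that passed Step 2, read all pixels with $x\in I$ and $|y-L(x)|\le12w$. Reject $H_0$ if a trapezoid template $K$ of order $M$ in this window has
$$X(K)\ge\tau+\tau^{-1/4}.$$

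If no step rejects, accept $H_0$.

It remains to say which tables are built. At level $j^*$ we build tables of all dyadic lengths in $[\beta,n]$, where $\beta$ is the block side for that level's resolution. At level $j-1$ we build only the lengths $\beta,\beta R_j',\beta R_j'^2,\dots$ up to $n$, where $R'_j$ is dyadic and $R_j/2<R'_j\le R_j$. Each slab uses the greatest available length not exceeding $l$ in Step 1, or the group length in Step 2.

Thus the finer levels, whose tables are expensive, use few tables. Their individual queries are slower, but few windows reach them. This balance saves a logarithmic factor.

### 3.4. The main result

**Theorem 9.** *Let $1\le a\le b$ depend on $n$, with $b/n\to0$. Fix $f\in(0,1]$ and $\kappa>(2f)^{-1/2}$. Assume that $f=1$ or $a\to\infty$. The detector of Section 3.3 has the following properties.*

*(a) Its type-I error probability tends to 0.*

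*(b) Uniformly over convex $\Omega$ with $a\le w(\Omega)\le b$ and strengths $A\ge\kappa\tau(\Omega)$,*
$$P_\Omega(\text{reject }H_0)\ge\Phi(A-\tau(\Omega))-o(1).$$

*(c) On every input, it reads at most $(f+o(1))n^2$ pixels, and its number of operations is at most*
$$fn^2+O\!\left(\frac{n^2\log n}{a^2}\right)+o(n^2).$$

*The implied constant depends only on $f$ and $\kappa$.*

If $f>1/2$, we may take $\kappa<1$. The right side in (b) is $o(1)$ for $A<\kappa\tau(\Omega)$, so (b) then holds for all $A$. By Theorem 2(a), the detector attains the asymptotic minimax risk $1-\Phi(A-\tau)$ at every integer thickness in $[a,b]$ simultaneously.

For reliable detection, the upper bound $b$ can be dropped.

**Corollary 10.** *Let $1\le a=o(n)$ and $\omega_n\to\infty$, and fix $r\ge1$. Call a test reliable if its risk tends to 0 against all convex sets with $w(\Omega)\ge a$ and $A\ge\sqrt r\,\tau(\Omega)+\omega_n$.*

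*(a) There is a reliable test that uses $O(n^2+n^2\log n/a^2)$ operations.*

*(b) If $a/\sqrt{\log n}\to\infty$, there is a reliable test whose numbers of readings and of operations are both at most $(1/(2r)+o(1))n^2$.*

*(c) If $\omega_n=o(\sqrt{\log(n/a)})$, every reliable test reads at least $(1/(2r)-o(1))n^2$ pixels on average under $H_0$.*

The proofs are in Appendix C.

## 4. Related Works

*Thresholds.* The value $2\sqrt{\log n}$, and the approximation of convex sets by a few multiscale pieces, go back to Arias-Castro, Donoho and Huo (2005). Scale-dependent critical values are due to Dümbgen and Spokoiny (2001). Arias-Castro, Candès and Durand (2011) obtained the threshold $\sqrt{2\log(n^2/|\Omega|)}$ for blobs of bounded eccentricity, which agrees with $\tau(\Omega)$ to first order. Sharpnack and Arias-Castro (2016) found exact asymptotic power for axis-parallel rectangles. Theorem 2(a) and Proposition 3 use the truncated second moment method; see Ingster and Suslina (2003). The count of trapezoid templates is a lattice version of the entropy bound for convex sets in Dudley (1974).

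*Fast scans.* Walther (2010) and Sharpnack and Arias-Castro (2016) give almost linear algorithms for axis-parallel rectangles. Lemma 6 adapts the Fourier computation of the discrete Radon transform in Averbuch et al. (2008). It uses the chirp $z$-transform of Rabiner, Schafer and Rader (1969). Coarse-to-fine testing is an established idea; see Blanchard and Geman (2005). Raphael and Geman (1997) screen for candidates and then fit a convex set to each.

*Reading part of the data.* The closest work is Horev et al. (2015), who detect long straight edges from a fraction of the pixels and analyze the resulting loss of performance. Wang et al. (2017) treat curved edges. Screening followed by concentrated measurement is the principle of distilled sensing (Haupt, Castro and Nowak (2011)). Adaptive query bounds for planted cliques are given by Rácz and Schiffer (2020). We have not found the constant $1/(2r)$, or a linear-time detector at the sharp threshold for convex sets of unrestricted eccentricity, in the earlier literature.

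## 5. Conclusion and Discussion

For convex sets of thickness between 1 and $o(n)$, the minimax risk is attained in $O(n^2\log n)$ operations. When the thickness is also of larger order than $\sqrt{\log n}$, the cost of reliable detection just above the threshold is known to its leading constant: half of the image must be read, and half is enough.

Two questions about cost remain open. For thickness of smaller order than $\sqrt{\log n}$, our operation count exceeds the lower bound by a factor of order at most $\log n$. We also give no detector for thickness below 1.

The results are asymptotic. The number of staircases per window is constant but large, and we have not tuned the detector for images of practical size.

## Appendix A: Proofs of Theorem 2 and Proposition 3

Put $\nu=n/w$ and $\lambda=\log\nu$, so that $\tau^2=4\lambda$. Let
$$N_1=\lfloor\nu/\tau^4\rfloor,\qquad N_2=\lfloor\nu(1-1/\tau)\rfloor,\qquad s_j=j\tau^3/\nu.$$
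Let $\mathcal F$ be the family of stripes
$$\Omega_{ij}=\{(x,y)\in\mathbb Z^2:\ 0\le x<n,\ iw\le y-s_jx<(i+1)w\},$$
where $0\le i<N_2$ and $0\le j<N_1$. Since $s_j\le1/\tau$, they lie in $G$. Each is convex, with $nw$ pixels and thickness $w$.

Stripes of equal slope are disjoint, so each pixel lies in at most $N_1$ stripes. Stripes of different slopes can meet only in columns with $|(i-i')w+(s_j-s_{j'})x|<w$. There are at most $2n/\tau^3+1\le3n/\tau^3$ such columns. Since $A=O(\tau)$, we have, uniformly over distinct $\Omega,\Omega'\in\mathcal F$,
$$\mu^2|\Omega\cap\Omega'|\le3A^2/\tau^3=o(1).\tag{A.1}$$

**Proof of Theorem 2(a).** Fix $\epsilon>0$ and put $t=\tau-\epsilon$. Define the truncated likelihood ratio
$$\widetilde Z_\Omega=\exp\{AX(\Omega)-A^2/2\}\,1\{X(\Omega)\le t\}.\tag{A.2}$$
Its null mean is $\pi_0=\Phi(-c-\epsilon)$. Since $\log|\mathcal F|=\tau^2/2-O(\log\tau)$,
$$E_0\widetilde Z_\Omega^2\le e^{At-A^2/2}\le e^{t^2/2}=o(|\mathcal F|).$$
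For distinct stripes, let $\rho$ be the correlation of $X(\Omega)$ and $X(\Omega')$. Exponential tilting shifts both means to $A(1+\rho)\ge A$. Hence, by (A.1),
$$E_0\widetilde Z_\Omega\widetilde Z_{\Omega'}\le e^{A^2\rho}P_0\{X(\Omega)\le t-A,\ X(\Omega')\le t-A\}=\pi_0^2+o(1).$$
The average $\bar Z$ of the $\widetilde Z_\Omega$ therefore tends to $\pi_0$ in $L^2(P_0)$. A test with rejection indicator $\phi$ has risk at least
$$E_0[\phi+(1-\phi)\bar Z]\ge E_0\min(1,\bar Z)\to\pi_0.$$
Letting $\epsilon\to0$ proves (a).

We turn to (b). We may assume that the test never reads a pixel twice. Fix $\epsilon\in(0,1)$ and put
$$q=\left\lfloor\frac{(1-\epsilon)\,nw\,\tau^2}{2A^2}\right\rfloor.$$
Then $q\sim(1-\epsilon)nw/(2r)$ and $q\mu^2\le2(1-\epsilon)\lambda$.

Call a reading *$\Omega$-active* if it is one of the first $q$ readings inside $\Omega$. This is known before the value is revealed. Let $Q_\Omega$ be the law of the run when $\Omega$-active readings are $N(\mu,1)$ and all other readings are $N(0,1)$. Its density with respect to the null law of the run is
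$$Z_\Omega=\prod_{p\ \Omega\text{-active}}\exp\{\mu X(p)-\mu^2/2\}.$$

**Lemma 11.** *Uniformly over tests and over subfamilies $\mathcal G\subset\mathcal F$,*
$$E_0\Big|\sum_{\Omega\in\mathcal G}(Z_\Omega-1)\Big|=o(\max(|\mathcal G|,N_1)).$$

**Proof.** Put $B=e^{(1-\epsilon/2)\lambda}$, so that $B=o(N_1)$. Let $Z^B_\Omega=Z_\Omega1\{Z_\Omega\le B\}$.

Under $Q_\Omega$, the variable $\log Z_\Omega$ is the sum of two terms. One is a drift of at most $q\mu^2/2\le(1-\epsilon)\lambda$. The other is a centered martingale term of variance at most $q\mu^2\le2\lambda$. By Chebyshev's inequality,
$$E_0(Z_\Omega-Z^B_\Omega)=Q_\Omega(Z_\Omega>B)\le\eta,\qquad\text{where }\eta=\frac8{\epsilon^2\lambda}\to0.$$
Also $E_0(Z^B_\Omega)^2\le B$.

Let $\Omega\ne\Omega'$. Form the product $Z_\Omega Z_{\Omega'}$ reading by reading, and divide it by $e^{\mu^2}$ at each reading that is active for both sets. The result is a null martingale with mean 1. There are at most $|\Omega\cap\Omega'|$ such readings, so (A.1) gives $E_0Z_\Omega Z_{\Omega'}\le1+o(1)$. Consequently
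$$\operatorname{Cov}_0(Z^B_\Omega,Z^B_{\Omega'})\le1+o(1)-(1-\eta)^2=o(1).$$
The expectation in the lemma is therefore at most $2\eta|\mathcal G|+\{B|\mathcal G|+o(1)|\mathcal G|^2\}^{1/2}$. The lemma follows.

**Proof of Theorem 2(b).** Let $T_\Omega$ be the number of pixels read inside $\Omega$. Runs under $P_\Omega$ and $Q_\Omega$ can be coupled so that they coincide unless the latter has $T_\Omega>q$. By Markov's inequality,
$$P_\Omega(\text{reject})\le Q_\Omega(\text{reject})+\frac{E_{Q_\Omega}T_\Omega}q=E_0[\phi Z_\Omega]+\frac1q\sum_{p\in\Omega}E_0\big[Z_\Omega1\{p\text{ is read}\}\big].$$
Average this over $\mathcal F$. By Lemma 11 with $\mathcal G=\mathcal F$, the first term averages to $P_0(\text{reject})+o(1)$. For the second, apply Lemma 11 to the at most $N_1$ stripes through each pixel:
$$\sum_{p\in G}E_0\Big[1\{p\text{ is read}\}\sum_{\Omega\ni p}Z_\Omega\Big]\le\sum_{p\in G}\big\{N_1P_0(p\text{ is read})+o(N_1)\big\}\le N_1n^2(f+o(1)).$$
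We divide by $q|\mathcal F|=qN_1N_2$ and use $N_2\sim n/w$. This gives
$$\min_{\Omega\in\mathcal F}P_\Omega(\text{reject})\le P_0(\text{reject})+\frac{2rf}{1-\epsilon}+o(1).$$
Letting $\epsilon\to0$ completes the proof.

**Proof of Proposition 3.** Take $u=(q,p)$ with coprime entries, $n/16\le q\le n/8$ and $0<p<q$. Let $v=(q',p')$ be the unique integer vector with $qp'-pq'=1$ and $2q\le q'<3q$. For each pixel $z\in[0,n/2)^2$, the set $\{z,z+u,z+v\}$ lies in $G$. It spans a triangle of area $1/2$, so it is convex by Pick's formula.

The number of these triangles is of order $n^4$, and each pixel lies in $O(n^2)$ of them. Any one of $u$, $v$, $v-u$ determines the other two, by the determinant equation and the bounds on $q'/q$. Hence each pair of pixels lies in at most three triangles.

Use (A.2) with $t=A+\log\log n$, so that $E_0\widetilde Z_\Omega\to1$. Suppose that two triangles share a fraction $\rho$ of their pixels. Bound the product of the indicators by $\exp\{\zeta(2t-X(\Omega)-X(\Omega'))\}$, where $\zeta=A\rho/(1+\rho)$. This gives
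$$E_0\widetilde Z_\Omega\widetilde Z_{\Omega'}\le\exp\{A^2\rho/(1+\rho)+o(\log n)\}.$$
For disjoint triangles the left side is at most 1. The average $\bar Z$ thus satisfies
$$E_0\bar Z^2\le1+n^{-2+c/4+o(1)}+n^{-4+c/2+o(1)}\to1.$$
So $\bar Z\to1$ in $L^2(P_0)$, and the risk tends to 1 as in the proof of Theorem 2(a).

## Appendix B: Proofs of Lemmas 5, 6 and 8

**Proof of Lemma 5.** We have $w\le w(\Omega)\le l(\Omega)\le l$ and $|\Omega|=l(\Omega)w(\Omega)>lw/2$. The case of one pixel is immediate.

Otherwise, join a leftmost pixel of $\Omega$ to a rightmost one. This chord has slope in $[-1,1]$. A point of the hull at vertical distance $t$ from the chord forms with it a triangle of area $t(l(\Omega)-1)/2$. By Pick's formula, the hull has area at most $|\Omega|$. Hence $t\le4w(\Omega)<8w$.

Let $x_I$ be the largest multiple of $l$ not exceeding the first column of $\Omega$. The line of the chord has height in $[-n,2n]$ at $x_I$. Round this height and the slope to the nearest values allowed by Definition 4. The line moves by at most $3w/2$ over $I$, which proves the lemma.

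**Proof of Lemma 6.** Put $\Pi=16n$, $N=\Pi/h$ and $e(t)=e^{2\pi\sqrt{-1}\,t}$. We use the Fejér kernel
$$F(t)=\frac1N\sum_{|\xi|<N}\Big(1-\frac{|\xi|}N\Big)e(\xi t/\Pi)=\left(\frac{\sin(\pi t/h)}{N\sin(\pi t/\Pi)}\right)^2.$$
It is nonnegative, has period $\Pi$, and satisfies
$$\sum_{i=0}^{N-1}F(t-ih)=1,\qquad F(t)\le\frac{h^2}{4t^2}\quad\text{for }0<|t|\le\Pi/2.\tag{B.1}$$

*The table.* Write $\bar x=\beta\lfloor x/\beta\rfloor$ and $\bar y=\beta\lfloor y/\beta\rfloor$. Let $J'$ be a dyadic interval of length $l'$ with first column $x'$. For $i$ modulo $N$ and $|j|\le l'/h$, the table stores
$$T(J',i,j)=\sum_{x\in J'}\sum_yY(x,y)\,F\big(\bar y-ih-(jh/l')(\bar x-x')\big).$$
This depends on $Y$ only through its block sums. After expanding $F$, we compute it in three passes.

1. For each column of blocks, compute $\widehat Y(\bar x,\xi)=\sum_{\bar y}Y_{\rm block}(\bar x,\bar y)\,e(\xi\bar y/\Pi)$. One fast Fourier transform of length $\Pi/\beta\le N$ gives all $\xi$, by periodicity.
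2. For each $J'$ and $\xi$, compute $\sum_{0\le k<l'/\beta}\widehat Y(x'+k\beta,\xi)z^{jk}$ for all $j$, where $z=e(-\xi h\beta/(l'\Pi))$. This is a chirp $z$-transform, and takes $O((l'/h)\log(2l'/h))$ operations.
3. For each $J'$ and $j$, sum over $\xi$ with the coefficients of $F$ and the factors $e(-\xi i/N)$. One fast Fourier transform of length $N$ gives all $i$.

There are $n/l'$ intervals $J'$, so each pass takes $O(N^2\log N)$ operations.

*A query.* Let $s$ be the slope of $L$, and choose $j$ with $|jh/l'-s|\le h/l'$. On each piece $J'$ of $J$ inside the image, add the entries $T(J',i,j)$ for which $\chi=ih-L(x')$ lies in $[y_1,y_2]$. There are at most $1+(y_2-y_1)/h$ such centers $\chi$, and they are distinct modulo $\Pi$. The resulting weight is
$$g(x,y)=\sum_\chi F(t+\varepsilon-\chi),\qquad t=y-L(x).$$
Here $\varepsilon=\varepsilon(x,y)$ comes from rounding $y$, $x$ and the slope. Each contributes at most $h$, so $|\varepsilon|\le3h$. By (B.1), $0\le g\le1$.

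Suppose that $y_1+D\le t\le y_2-D$. Then $1-g$ is the sum over the omitted centers modulo $\Pi$. Represent each within $\Pi/2$ of $t+\varepsilon$. These representatives lie outside $[y_1,y_2]$, hence at distance at least $D/2$ from $t+\varepsilon$. Therefore
$$1-g\le\frac{h^2}2\sum_{k\ge0}(D/2+kh)^{-2}\le\frac{2h^2}{D^2}+\frac hD\le\frac{2h}D.$$

Now suppose that $t\notin[y_1-D,y_2+D]$. By the definition of a slab, $|t-\chi|\le7n$, so $|t+\varepsilon-\chi|\le\Pi/2$. Also $|t+\varepsilon-\chi|\ge|t-\chi|/2$. The contribution of one center, summed over these pixels of the column, is at most
$$2h^2\sum_{k\ge0}(D+k)^{-2}\le2h^2(D^{-2}+D^{-1}).$$
Multiplying by the number of centers proves (3.2).

For Lemma 8, let $x_1,\dots,x_2$ be the columns spanned by $\Omega$. Let $u(x)$ and $d(x)$ be the upper and lower boundaries of its hull. The next fact controls the cost of enlarging the hull by less than a pixel.

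**Lemma 12.** *For every real $t\ge0$, at most $2t\,l(\Omega)$ lattice points outside $\Omega$ satisfy $x_1\le x\le x_2$ and $d(x)-t\le y\le u(x)+t$.*

**Proof.** The graph of $u$ is a chain of primitive lattice segments. Take one with direction $(q,p)$. Over its $q$ columns, omitting the right endpoint, $u(x)$ takes each value $0,1/q,\dots,(q-1)/q$ modulo 1 exactly once. These columns therefore contain exactly $\lfloor tq\rfloor$ lattice points with $u(x)<y\le u(x)+t$. The last column contains $\lfloor t\rfloor$ such points, because $u(x_2)$ is an integer. The total is at most $t\,l(\Omega)$. The same holds below $d$.

**Proof of Lemma 8.** The function $u-L$ is concave and $d-L$ is convex. Both take values in $[-10w,10w]$. Each column contains at most $21w$ pixels of $\Omega$.

*The staircase.* Call a group *good* if it lies in $[x_1,x_2]$ and both $u-L$ and $d-L$ oscillate by at most $w/m$ on it. Each of these functions has total variation at most $40w$. So at most $80m+2$ groups meet $[x_1,x_2]$ without being good, and none do if the groups are single columns. These groups contain $O(lw/m)$ pixels of $\Omega$. We choose nothing on groups that are not good.

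On a good group, let $y_2$ be the least multiple of $w/m$ that is at least $\max(u-L)+w/m$. Choose $y_1$ symmetrically. Apply Lemma 6 with $h=w/m^3$ and $D=w/m$. On the good groups we have three estimates.

- By (3.1), $g\ge1-2/m^2$ on $\Omega$.
- By Lemma 12, at most $8lw/m$ pixels outside $\Omega$ lie within vertical distance $4w/m$ of the hull.
- All other pixels outside $\Omega$ are covered by (3.2). Their weight per column is at most $50w(m^{-2}+1/(mw))\le100w/m$, since $w\ge1$.

Hence $\|g-1_\Omega\|_1=O(lw/m)=O(|\Omega|/m)$.

*The trapezoid template.* Call a dyadic interval $J\subset I$ *flat* in either of two cases: it is disjoint from $[x_1,x_2]$; or it lies in $[x_1,x_2]$, and both $u$ and $d$ are within $w/M$ of their chords over $J$. Single columns are flat.

We claim that only $O(\sqrt M)$ intervals of a given length $l'$ are not flat. Put $\sigma=\sqrt M\,l'$. Only $O(\sqrt M)$ intervals meet $[x_1,x_2]$ without lying in $[x_1+\sigma,x_2-\sigma]$. On the latter range, concavity confines the slope of $u-L$ to $[-20w/\sigma,20w/\sigma]$. The distance of $u$ from its chord over $J$ is at most $l'$ times the drop in slope across $J$. These drops add up to at most $40w/\sigma$. So the distance exceeds $w/M$ on at most $40Ml'/\sigma=40\sqrt M$ intervals. The same applies to $d$, which proves the claim.

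Start from the two halves of $I$. Bisect each interval that is not flat, stopping at length $\max(1,l/M^2)$. By the claim, this yields $O(\sqrt M\log M)$ flat intervals, which fixes $C_0$. They cover all but $O(\sqrt M\,l/M^2)$ columns; if the stopping length is 1, they cover all columns.

On each of these flat intervals inside $[x_1,x_2]$, raise the chord of $u-L$ by $w/M$, and round its end values up to multiples of $w/M$. The result $\psi_2$ satisfies $u\le L+\psi_2\le u+2w/M$. Define $\psi_1$ symmetrically. The resulting set $K$ contains $\Omega$ on the covered columns, so $|\Omega\setminus K|=O(lw/M)$. By Lemma 12, $|K\setminus\Omega|\le4lw/M$. Since $lw<2|\Omega|$, the lemma is proved.

## Appendix C: Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9.** Constants may depend on $f$ and $\kappa$. Since $\nu\ge n/b\to\infty$, all estimates below hold for large $n$, uniformly in $w$. In particular, $j^*\ge1$, $R_j\ge4$ and $2^{j^*}w=o(n)$. All slabs and resolutions in the detector then meet the conditions of Lemma 6. For each $w$ there are $O(\lambda)$ values of $l$. The number $\mathcal N$ of trapezoid templates per window satisfies
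$$\log\mathcal N=O(\tau^{2/3}\log^2\tau).\tag{C.1}$$

We first record a property of the sample. In a run of consecutive pixels of a row or column, the number that belong to $S$ differs by at most $m$ from $\lfloor fm\rfloor/m$ times the length of the run. Summing over the columns of $\Omega$ gives
$$\big||\Omega\cap S|-f|\Omega|\big|\le\frac{|\Omega|}m+m\,l(\Omega)\le\frac{2|\Omega|}m\tag{C.2}$$
once $a\ge m^2$. If $f=1$, the left side is zero. In both cases $|\Omega\cap S|\ge f|\Omega|/2$.

Next consider a weight $g$ from Step 1. By (3.2) with $D=6v$, its sum over one column is at most $(50v+1)+(13v+13/6)\le67v$. Hence $\|g\|_2^2\le\|g\|_1\le134\,lv$, and $V$ has variance at most 1. So does $U$, because $0\le g\le1$. All weights are fixed in advance. Thus $V$ and $U$ are Gaussian, and are defined for every window, whether or not it is examined.

*(a) Type-I error.* Under $H_0$, a window meets the passing condition at level $j\ge1$ with probability at most
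$$\exp(-c^22^{-j}\tau^2/2)=R_j^{-2}.$$
There are $O(\lambda\nu^24^{-j})$ windows at this level. By Markov's inequality, the budget $B_j$ is exceeded with probability $O(1/R_j)=O(e^{-c^2\sqrt\lambda})$.

In Step 2, a window meets the condition with probability $O(e^{-\theta^2\tau^2/2})=O(\nu^{-1-2\gamma})$. There are $O(\lambda\nu^2)$ windows. So the budget is exceeded with probability $O(\lambda\nu^{-\gamma})$.

For Step 3, take a union bound over all windows and templates. Since $(\tau+\tau^{-1/4})^2/2\ge2\lambda+\tau^{3/4}$, (C.1) bounds the rejection probability by
$$O(\lambda\,\mathcal N e^{-\tau^{3/4}})\le e^{-\tau^{3/4}/2}.$$

For one value of $w$, the total is
$$O\big(e^{-c^2\sqrt\lambda}\log\lambda+\lambda e^{-\gamma\lambda}+e^{-\tau^{3/4}/2}\big).$$
As $w$ varies, $\lambda$ runs through multiples of $\log2$ that are at least $\log(n/b)$. The sum over $w$ is the tail of a convergent series, and tends to 0.

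*(b) Power.* Take $w$, $l$ and the window of $\Omega$ from Lemma 5. Then $0\le\tau^2-\tau(\Omega)^2\le4\log2$. Hence $\tau-\tau(\Omega)=o(1)$, and $A\ge\tau/2$. Exceeding a budget causes rejection. It therefore suffices to show that this window survives the screening and is confirmed.

Suppose that $l\ge2^{j^*}w$; otherwise the window enters Step 2 directly. The line of its ancestor at level $j$ differs from its own line by at most $3v$ on $I$. So $\Omega$ lies within vertical distance $13v$ of the ancestor's line. By (3.1) with $D=6v$, the ancestor's weight is at least $2/3$ on $\Omega$. Using $|\Omega|>lw/2$, we obtain
$$E_\Omega V\ge\frac{\mu f|\Omega|}{3\sqrt{134\,lv}}\ge\frac{fA\,2^{-j/2}}{50}\ge2c\,2^{-j/2}\tau.$$
The probability that some ancestor fails is at most
$$\sum_{j=1}^{j^*}R_j^{-2}\le j^*e^{-2c^2\sqrt\lambda}\to0.$$

In Step 2, take the staircase $g$ of Lemma 8. By (C.2),
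$$\langle g,1_{\Omega\cap S}\rangle\ge(f-\delta)|\Omega|,\qquad\langle g,1_S\rangle\le(f+\delta)|\Omega|.$$
Thus $E_\Omega U\ge A(f-\delta)/\sqrt{f+\delta}$. By (3.3), this exceeds $\theta\tau$ by a fixed positive multiple of $\tau$. So the window passes with probability tending to 1.

In Step 3, take the template $K$ of Lemma 8. The statistic $X(K)$ has variance 1 and mean
$$\frac{\mu|K\cap\Omega|}{\sqrt{|K|}}\ge A(1-2C_1/M).$$
Subtracting the probability that some screening fails, we find that the power is at least
$$\Phi\big(A(1-2C_1/M)-\tau-\tau^{-1/4}\big)-o(1).$$
If $A\le2\tau$, then $A/M\to0$, and this equals $\Phi(A-\tau(\Omega))-o(1)$. If $A>2\tau$, it tends to 1. This proves (b).

*(c) Cost.* Step 0 reads $|S|\le fn^2$ pixels and uses at most one addition for each. Merging the smallest blocks into larger ones takes $O(n^2/a^2)$ operations. The block sums of $1_S$ are known in advance, because either $f=1$ or every block side is a multiple of $m$. The transposed image uses the same block sums.

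Fix $w$. At level $j$, including $j=0$, one table costs $O(\lambda\nu^24^{-j})$.

- At level $j^*$ there are $O(\lambda)$ tables, and $4^{j^*}>\lambda/4$. The tables cost $O(\lambda\nu^2)$ in all. The $O(\nu^2)$ windows cost $O(1)$ each.
- At level $j-1$, for $1\le j\le j^*$, there are $O(1+\lambda/\log R_j)=O(2^j)$ tables. They cost $O(\lambda\nu^22^{-j})$ in all. At most $9B_j$ children are examined. Each of their slabs consists of $O(R_j)$ table pieces, so the queries cost $O(B_jR_j)=O(\lambda\nu^24^{-j})$.
- A window with $l<2^{j^*}w$ enters Step 2 directly and costs $O(l/w)$. Summing over such windows gives $O(\nu^22^{j^*})=O(\nu^2\sqrt\lambda)$.

Steps 1 and 2 therefore cost $O(\lambda\nu^2)$. Summing over dyadic $w>a/2$ gives $O(n^2\log n/a^2)$. These steps read no further pixels.

In Step 3, each window requires $O(lw)$ readings. We form partial sums along its columns, after which each template takes $O(l)$ operations. By (C.1), the cost per window, including the enumeration of templates, is at most $nw\,\nu^{o(1)}$. At most $\nu^{1-\gamma}$ windows reach this step. Its readings and operations thus total at most
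$$\nu^{1-\gamma}\,nw\,\nu^{o(1)}=n^2\nu^{-\gamma+o(1)}.$$
The sum over dyadic $\nu\ge n/b$ is $o(n^2)$. Theorem 9 is proved.

**Proof of Corollary 10.** Put $b=\max(a,n/\sqrt{\omega_n})$, so that $b=o(n)$. Run the detector with $\kappa=\sqrt r$ and a fixed $f\in(1/(2r),1]$, taking $f=1$ unless $a\to\infty$. Also reject if $X(S)\ge\omega_n^{1/4}$. This statistic is available from Step 0, and it adds $o(1)$ to the type-I error.

By Theorem 9(b), sets of thickness at most $b$ are detected with probability tending to 1. If $w(\Omega)>b$, then $|\Omega|\ge w(\Omega)^2>b^2$. By (C.2),
$$E_\Omega X(S)\ge\frac{\mu f|\Omega|}{2n}\ge\frac{fAb}{2n}\ge\frac{f\sqrt{\omega_n}}2.$$
These sets are therefore detected too, and the test is reliable.

Taking $f=1$ proves (a). If $a/\sqrt{\log n}\to\infty$, the readings and operations are at most $(f+o(1))n^2$ for every fixed $f\in(1/(2r),1]$. Letting $f$ decrease to $1/(2r)$ sufficiently slowly with $n$ proves (b).

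For (c), take $w=\lceil a\rceil$ and $A=\sqrt r\,\tau+\omega_n$, so that $A^2/\tau^2\to r$. Suppose that, along a subsequence, a test reads at most $fn^2$ pixels on average under $H_0$, with $f<1/(2r)$. By Theorem 2(b), its risk does not tend to 0. This proves (c).
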